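\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[a4paper,margin=1.04in,includefoot]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathscr X_n}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dtwo}{D^{L_2}}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Minimum Quadratic Discrepancy Beyond Perfect Codes\\
In Hamming Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

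\begin{document}

\maketitle

\begin{abstract}
Perfect codes minimize total quadratic ball discrepancy, but they exist at very
few cardinalities.  For binary codes of length $n$ and fixed rate in $(0,1)$,
the known bounds on the minimum differ by a factor of order $n$.  We prove that
the minimum over $q$-ary codes of size $N$ has order $(q^n/N)\sqrt{n/r_N}$,
where $r_N$ is the least positive radius of a ball with at least $N$ words.
This holds at all rates bounded away from one for $q\leq4$, and below an
explicit rate for each fixed $q\geq5$.  For $q\geq5$ and rates near one, the
minimum is exponentially smaller.  For binary codes with $n^t\ll N\ll n^{t+1}$
and $t$ fixed, we find the exact asymptotics: the ratio of the minimum to the
random-code value tends to $4^{-2t-1}\binom{4t+2}{2t+1}$.  The same asymptotic
formula holds when $t\to\infty$ and $\log N=n^{o(1)}$.  Finally, every binary
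code of fixed rate in $(0,1)$ whose discrepancy is within a constant factor of
the minimum has Shannon's threshold on the binary symmetric channel.  Below
capacity, nearest-codeword decoding leaves a bounded expected number of wrong
bits; above capacity, the output is exponentially close to uniform.
\end{abstract}

\section{Introduction}

The quadratic ball discrepancy of a code compares the number of codewords in
each Hamming ball with the number predicted by its volume.  Barg showed that
binary perfect codes minimize this quantity \cite{Barg}, and Zabokritskiy
proved the same for every alphabet \cite{Zab}.  Grishin and Zabokritskiy then
showed that, at the parameters of a perfect code, a small excess over the
minimum forces an approximate tiling by balls \cite{GZ}.  Perfect codes exist
at very few cardinalities.  We ask what the minimum is at the other
cardinalities, and what replaces the tiling for codes that come close to it.

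Let $\C$ be a code of length $n$ and size $N$ over an alphabet of size $q$.
Write $B(x,r)$ for the ball of radius $r$ about $x$ and $V_r$ for its size.
The total quadratic ball discrepancy and its minimum are
\[
 \Dtwo(\C)\triangleq\sum_{r=0}^n\sum_x
 \left(\frac{|\C\cap B(x,r)|}{N}-\frac{V_r}{q^n}\right)^2,
 \qquad
 \Dtwo(q,n,N)\triangleq\min_{|\C|=N}\Dtwo(\C).
\]
On a Euclidean sphere of fixed dimension, the order of the corresponding
minimum was found by Stolarsky \cite{Stolarsky} and Beck \cite{Beck}.  In binary
Hamming space, linear programming and random choice give
\begin{equation}
\label{eq:barg}
 \frac{c}{\sqrt n}\,\frac{2^n}N\leq\Dtwo(2,n,N)\leq C\sqrt n\,\frac{2^n}N
 \qquad(N\leq2^{n-1})
\end{equation}
\cite[Theorem~5.5]{Barg}.  Barg and Skriganov record the gap of order $n$ at
positive rate \cite[Section~1.2]{BS}, and we know of no later improvement there.
Sharper bounds for $N=O(n^2)$ were obtained by Barg, Boyvalenkov, and Stoyanova
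\cite{BBS}.

Our main result closes this gap.  At every fixed rate in $(0,1)$, the binary
minimum has order $2^n/N$, so each side of \eqref{eq:barg} is off by a factor of
order $\sqrt n$.  More generally, let $r_N$ be the least positive integer with
$V_{r_N}\geq N$.  In the range of rates given below,
\begin{equation}
\label{eq:intro-order}
 \Dtwo(q,n,N)\asymp\frac{q^n}N\sqrt{\frac n{r_N}}.
\end{equation}

\paragraph{Results and their scope}
The alphabet size is fixed and need not be a prime power.  The length tends to
infinity, and the minimum is over all subsets of the given size.
\begin{enumerate}
\item For $q\leq4$, \eqref{eq:intro-order} holds uniformly for
$1\leq N\leq q^{Rn}$, for every $R<1$.  For $q\geq5$, it holds when $R$ is below
an explicit threshold.  Above a second threshold, also less than one, the
minimum is exponentially smaller than $q^n/N$.  We do not determine the order
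between these thresholds or above them.
\item For $q=2$, fixed $t\geq0$, and $n^t\ll N\ll n^{t+1}$, the ratio of the
minimum to the mean discrepancy of a random code tends to a limit that depends
only on $t$.  The successive limits are
\[
 \frac12,\quad\frac5{16},\quad\frac{63}{256},\quad\ldots,\quad
 \frac1{4^{2t+1}}\binom{4t+2}{2t+1},\quad\ldots
\]
The formula remains asymptotically exact when $t\to\infty$ and
$\log N=n^{o(1)}$.  On the sphere, the first two constants can be read off from
the expansions for simplices and Sidelnikov codes in
\cite[Sections~2.1 and~3.3]{BBS}.
\item For binary codes whose rate tends to one, we determine the minimum up to
a factor $O(\sqrt{\log n})$.
\item Suppose that a binary code has fixed rate in $(0,1)$ and discrepancy
within a constant factor of the minimum.  For Bernoulli noise at any fixed
level below the relative sphere-packing radius, the codeword is recovered up to
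a bounded expected number of bits.  At any fixed level between that radius and
$1/2$, the noisy codeword is exponentially close to uniform.  These are
probabilistic forms of the packing and covering properties of a perfect code.
\end{enumerate}

We start from the spectral formula for the discrepancy and the Parseval
integral for its weights in \cite{Zab,GZ}.  The lower bound is a linear
programming certificate in the sense of Delsarte \cite{Delsarte}, which we
verify by counting the visits of a random walk.  Like the spherical argument of
Bilyk and Brauchart \cite{BB}, it uses the Taylor coefficients of
$\sqrt{1-x}$.  The general upper bound uses rounding under linear constraints,
following Beck and Fiala \cite{BF}, with a trace argument modeled on Bansal's
sub-isotropic rounding \cite{Bansal} and a final pairwise step as in \cite{AS}.
The exact upper bound comes from duals of Goppa codes.  It refines the divisor
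count that shows these codes meet the Gilbert--Varshamov bound
\cite[Chapter~12]{MS}.  Dual distributions have been used before to bound
decoding errors \cite{RS} and smoothing errors \cite{PB}.  Here the information
on the dual distribution comes from near-minimality alone.

\paragraph{Organization}
Section~\ref{sec:main} states the four theorems, and
Section~\ref{sec:spectral} estimates the spectral weights.
Section~\ref{sec:order} proves the order of the minimum.
Section~\ref{sec:exact} gives the exact binary asymptotics, and
Section~\ref{sec:dense} treats the remaining binary cardinalities.  Decoding
and smoothing are the subject of Section~\ref{sec:consequences}.

\section{The extremal problem and the main results}
\label{sec:main}

Identify the alphabet with an abelian group $G$ of order $q\geq2$.  Put
$\X\triangleq G^n$, write $d$ for Hamming distance, and let $S(x,r)$ be the
sphere of radius $r$ about $x$.  Its size is
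$v_r\triangleq\binom nr(q-1)^r$.  For a code $\C$ of size $N\geq1$, define
\[
 m_r(x)\triangleq|\C\cap B(x,r)|,
 \qquad
 \Phi_r(\C)\triangleq\sum_{x\in\X}\left(m_r(x)-\frac{NV_r}{q^n}\right)^2.
\]
Then $N^2\Dtwo(\C)=\sum_r\Phi_r(\C)$.  When $NV_r=q^n$, the quantity
$\Phi_r(\C)$ is the tiling defect of \cite{GZ}.

Frequencies $\xi\in\wh G^{\,n}$ are written additively.  We write $\chi_\xi$
for the corresponding character, $\wt(\xi)$ for the number of its nontrivial
coordinates, and $\wh y(\xi)\triangleq\sum_xy(x)\overline{\chi_\xi(x)}$.  The
\emph{normalized spectrum} of $\C$ is
\begin{equation}
\label{eq:spectrum}
 s_w\triangleq\frac1{Nv_w}\sum_{\wt(\xi)=w}|\wh{\one_\C}(\xi)|^2
 \qquad(0\leq w\leq n).
\end{equation}
Thus $s_0=N$, and $v_ws_w/N$ is the dual distance distribution.

Logarithms without a base are natural.  Let
$H_q(x)\triangleq x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$, and set
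\[
 r_N\triangleq\min\{r\geq1:V_r\geq N\},
 \qquad
 p_q\triangleq\frac{4(q-1)}{q^2},
 \qquad
 R_q\triangleq
 \begin{cases}1,&q\leq4,\\ H_q(p_q/2),&q\geq5.\end{cases}
\]
Finally, put
\[
 u_j\triangleq\frac1{4^j}\binom{2j}j,
 \qquad
 L\triangleq q^{n-1}\sqrt{q-1}\;nu_n\sim q^{n-1}\sqrt{\frac{(q-1)n}\pi}.
\]
We check in Section~\ref{sec:spectral} that a random code of size $N=o(q^n)$
has mean discrepancy $(1+o(1))L/N$.

\begin{theorem}[Order of the minimum]
\label{thm:order}
Fix $q\geq2$.
\begin{enumerate}
\item For $0<R<R_q$, there are $c,C>0$, depending only on $q$ and $R$, such
that, for all large $n$ and all $1\leq N\leq q^{Rn}$,
\[
 c\,\frac{q^n}N\sqrt{\frac n{r_N}}
 \leq\Dtwo(q,n,N)\leq
 C\,\frac{q^n}N\sqrt{\frac n{r_N}}.
\]
\item If $r_N\to\infty$ and $r_N=o(n)$, then
\[
 \frac{1-o(1)}{\sqrt{2\pi r_N}}\,\frac LN
 \leq\Dtwo(q,n,N)\leq
 \frac{1+o(1)}{\sqrt{\pi r_N}}\,\frac LN.
\]
\item If $q\geq5$ and $H_q(p_q)<R<1$, there is $c>0$ such that, for all large
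$n$ and all $q^{Rn}\leq N\leq q^n$,
\[
 \Dtwo(q,n,N)\leq\exp(-cn)\,\frac{q^n}N.
\]
\end{enumerate}
\end{theorem}

For $q=5$, the two thresholds are approximately $0.665$ and $0.957$.  The next
theorem shows, in particular, that the lower constant in the second part is
attained by binary codes when $\log N=n^{o(1)}$.

\begin{theorem}[Exact binary asymptotics]
\label{thm:exact}
Let $q=2$, let $N=N(n)$ satisfy $\log N\leq n^{o(1)}$, and put
$t\triangleq\lfloor\log N/\log n\rfloor$.  Assume that either
\begin{enumerate}
\item[(a)] $t$ is constant, $N/n^t\to\infty$, and $N/n^{t+1}\to0$; or
\item[(b)] $t\to\infty$.
\end{enumerate}
Then
\begin{equation}
\label{eq:exact}
 \Dtwo(2,n,N)=(1+o(1))\,u_{2t+1}\,\frac LN.
\end{equation}
In case (a), every sequence of $N$-word codes whose discrepancy is asymptotic
to this minimum satisfies $s_w\to0$ for $1\leq w\leq2t+1$, and $s_w\to1$ for
each fixed $w\geq2t+2$.
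\end{theorem}

A code and its complement have the same values of $\Phi_r$.  The following
theorem therefore covers the remaining binary cardinalities.

\begin{theorem}[Dense binary codes]
\label{thm:dense}
Let $2^{n/2}\leq N\leq2^{n-1}$, and let $e$ be the least positive integer with
$NV_e\geq2^n$.  For all large $n$, with absolute constants $c,C>0$,
\[
 c\,\frac{2^n}N\sqrt{\frac en}
 \leq\Dtwo(2,n,N)\leq
 C\,\frac{2^n}N\sqrt{\frac en\log\frac{3n}e}.
\]
\end{theorem}

\begin{theorem}[Decoding and smoothing by near-minimizers]
\label{thm:capacity}
Fix $0<R<1$ and define $\delta\in(0,1/2)$ by $H_2(\delta)=1-R$.  Consider a
sequence of binary codes $\C$ of size $N=2^{(R+o(1))n}$ with
\[
 \Dtwo(\C)\leq K\,\Dtwo(2,n,N),\qquad K=K(n)\geq1.
\]
Let $X$ be uniform on $\C$, and let $Y$ be obtained by flipping each bit of $X$
independently with a fixed probability $p$.  There are $c,C>0$, depending only
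on $R$ and $p$, such that the following hold for all large $n$.
\begin{enumerate}
\item If $0<p<\delta$ and $X'$ is any codeword nearest to $Y$, then
\[
 \Pr\bigl(d(X,X')\geq j\bigr)\leq CK\exp(-cj)\qquad(j\geq1).
\]
In particular, $\E\,d(X,X')=O(1+\log K)$.
\item If $\delta<p\leq1/2$, then the total variation distance between the law
of $Y$ and the uniform distribution is at most $C\sqrt K\exp(-cn)$.
\end{enumerate}
\end{theorem}

\section{Spectral inputs}
\label{sec:spectral}

We write the discrepancy as a weighted sum of the numbers $s_w$ and compare the
weights with a sequence that depends on neither $n$ nor $q$.

Let $k_w(i)$ be the average of $\chi_\xi(x)$ over $\wt(\xi)=w$, where $x$ has
weight $i$.  This is the Krawtchouk polynomial divided by $v_w$.  It is real,
with $|k_w(i)|\leq1$, $k_w(0)=1$, and $k_w(i)=k_i(w)$ \cite{Delsarte,MS}.  Let
$A_i$ be the number of ordered pairs of codewords at distance $i$, divided by
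$N$.  Expanding the squares in \eqref{eq:spectrum} gives
\begin{equation}
\label{eq:s-distance}
 s_w=\sum_{i=0}^nA_ik_w(i),\qquad A_0=1,\quad A_i\geq0.
\end{equation}

The next lemma restates \cite[Propositions~3.2 and~3.3]{GZ} in our notation.
Appendix~\ref{app:prerequisites} contains a proof.

\begin{lemma}[Spectral form of the discrepancy]
\label{lem:spectral}
For $1\leq w\leq n$, define $c_w(r)$ and $\omega_w$ by
\[
 \sum_rc_w(r)z^r=(1+(q-1)z)^{n-w}(1-z)^{w-1},
 \qquad
 \omega_w\triangleq\frac{v_w}{q^n}\sum_rc_w(r)^2.
\]
Then
\begin{equation}
\label{eq:spectral}
 \Phi_r(\C)=\frac N{q^n}\sum_{w=1}^nv_ws_wc_w(r)^2,
 \qquad
 N\Dtwo(\C)=\sum_{w=1}^n\omega_ws_w.
\end{equation}
\end{lemma}

Put
\[
 f_w\triangleq u_{w-1}-u_w=\frac{u_{w-1}}{2w}\quad(w\geq1),
 \qquad
 T_m\triangleq\sum_{w>m}\omega_w.
\]
The ratio $f_{w+1}/f_w=(2w-1)/(2w+2)$ is increasing and less than one, so
$(f_w)$ is decreasing and log-convex.  We also use Wallis's bounds
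\begin{equation}
\label{eq:wallis}
 \bigl(\pi(j+\tfrac12)\bigr)^{-1/2}\leq u_j\quad(j\geq0),
 \qquad
 u_j\leq(\pi j)^{-1/2}\quad(j\geq1).
\end{equation}

\begin{proposition}[The weights as a binomial mixture]
\label{prop:weights}
For $1\leq w\leq n$,
\begin{equation}
\label{eq:mixture}
 \omega_w=\int_0^{p_q}\binom nwp^w(1-p)^{n-w}\,d\mu(p),
 \qquad
 d\mu(p)\triangleq\frac{q^np_q}{4\pi}\,\frac{dp}{p^{3/2}\sqrt{p_q-p}}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:weight-bounds}
 \omega_w\geq\left(1-\frac w{p_qn}\right)Lf_w,
 \qquad
 T_m\leq Lu_m\quad(m\geq0).
\end{equation}
For $q=2$,
\begin{equation}
\label{eq:binary-weights}
 \omega_w=Lf_w\frac{u_{n-w}}{u_n}=2^{n-2}\,\frac nw\,u_{w-1}u_{n-w}.
\end{equation}
\end{proposition}

\begin{proof}
For $z=\exp(\mathrm i\theta)$, put $p\triangleq p_q\sin^2(\theta/2)$.  Then
\[
 |1-z|^2=\frac{q^2p}{q-1},\qquad|1+(q-1)z|^2=q^2(1-p).
\]
Parseval's identity shows that $\omega_w$ is the average over $\theta$ of
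$(q-1)q^{n-2}\binom nwp^{w-1}(1-p)^{n-w}$.  The variable $p$ has density
$1/(\pi\sqrt{p(p_q-p)})$ on $(0,p_q)$, which proves \eqref{eq:mixture}.

We have $p_q-p\leq p_q(1-p)$, with equality for $q=2$.  Let $B$ have the beta
distribution with parameters $w-\frac12$ and $n-w+\frac12$.  Since
$\Gamma(j+\frac12)=\sqrt\pi\,j!\,u_j$, formula \eqref{eq:mixture} gives
\[
 \omega_w\geq\frac{q^n\sqrt{p_q}}4\,\frac nw\,u_{w-1}u_{n-w}\Pr(B\leq p_q)
 =Lf_w\frac{u_{n-w}}{u_n}\Pr(B\leq p_q).
\]
For $q=2$, equality holds and $p_q=1$.  This is \eqref{eq:binary-weights},
which is equivalent to \cite[Equation~(37)]{Barg}.  In general,
$u_{n-w}\geq u_n$ and $\E B\leq w/n$, so Markov's inequality gives the first
bound in \eqref{eq:weight-bounds}.

For $0\leq m<n$, let $B'$ have the beta distribution with parameters $m+1$ and
$n-m$.  Then $\Pr(\Bin(n,p)>m)=\Pr(B'\leq p)$.  For $0<p\leq p_q$, we also have
$\mu([p,p_q])=\frac{q^n}{2\pi}\sqrt{(p_q-p)/p}$.  Exchanging the order of
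integration gives
\[
 T_m\leq\frac{q^n\sqrt{p_q}}{2\pi}\,\E\sqrt{\frac{1-B'}{B'}}
 =\frac{q^n\sqrt{p_q}}2\,(n-m)u_{n-m}u_m\leq Lu_m,
\]
because $ju_j$ is increasing.  For $m\geq n$, we have $T_m=0$.
\end{proof}

Summing the first bound in \eqref{eq:weight-bounds} over $w\leq\sqrt n$ shows
that $T_0\sim L$.  A uniformly random $N$-subset has
$\E s_w=(q^n-N)/(q^n-1)$ for $w\geq1$.  This gives the random-code value quoted
in Section~\ref{sec:main}.

In the binary case, the discrepancy bounds the normalized defects at all radii
simultaneously.

\begin{lemma}[Binary sum rules]
\label{lem:sum-rules}
Let $q=2$ and put $P_{rw}\triangleq2^{-n}v_rv_wk_r(w)^2$.  Then
\begin{equation}
\label{eq:sphere-counts}
 \frac1{Nv_r}\sum_x|\C\cap S(x,r)|^2=\frac{Nv_r}{2^n}+\sum_{w=1}^nP_{rw}s_w.
\end{equation}
For $0\leq\rho\leq1$, the sum $\sum_r\rho^rP_{rw}$ is the probability that a
word of weight $w$ keeps its weight when its bits are flipped independently
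with probability $(1-\rho)/2$.  In particular, $\sum_rP_{rw}=1$.  Finally,
\begin{equation}
\label{eq:all-radii}
 \frac12\sum_{w=1}^ns_w
 \leq\sum_{r=0}^{n-1}\frac{\Phi_r(\C)}{N\binom{n-1}r}
 \leq\pi n\,\frac{N\Dtwo(\C)}{2^n}.
\end{equation}
\end{lemma}

\begin{proof}
The Fourier transform of $\one_{S(0,r)}$ at a frequency of weight $w$ is
$v_rk_r(w)$.  Plancherel's identity gives \eqref{eq:sphere-counts}.  The noise
multiplies Fourier coefficients of weight $r$ by $\rho^r$.  Applying it to
$\one_{S(0,w)}/v_w$ and pairing with $\one_{S(0,w)}$ gives the second assertion.

The number $c_w(r)$ is the unnormalized Krawtchouk polynomial of degree $r$ and
length $n-1$, evaluated at $w-1$.  Hence $\sum_rP_{r,w-1}=1$ at length $n-1$
reads
$\sum_rc_w(r)^2/\binom{n-1}r=2^{n-1}/\binom{n-1}{w-1}$.  By
\eqref{eq:spectral}, the middle term of \eqref{eq:all-radii} therefore equals
$\sum_{w\geq1}ns_w/(2w)$, and the first inequality follows.  By
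\eqref{eq:wallis} and the inequality of means, $u_{w-1}u_{n-w}\geq2/(\pi n)$.
Thus $\omega_w\geq2^n/(2\pi w)$, which gives the second inequality.
\end{proof}

\section{The order of the minimum}
\label{sec:order}

A random code has $s_w$ close to one at every positive weight.  We show that
the spectrum can be suppressed up to a weight close to $r_N$, and that, on
average, it cannot be suppressed beyond weight $2r_N$.  In both cases the
remaining weights have total mass of order $L/\sqrt{r_N}$.

\subsection{The lower bound}

\begin{proposition}[A lower bound on the spectrum]
\label{prop:lower}
Let $a,b$ be integers with $1\leq a\leq b<n/3$.  Every $N$-word code satisfies
\begin{equation}
\label{eq:lower-spectrum}
\begin{aligned}
 &\sum_{w=1}^{2b}\min\{f_w,f_{2a}\}\,s_w\\
 &\qquad\geq\left(1-\frac{3b}n\right)
 \left[(u_{2a-1}-u_{2b})\left(1-\frac N{v_a}\right)
 +\frac{f_{2a}}2\sum_{i=1}^nA_ik_a(i)^2\right].
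\end{aligned}
\end{equation}
If also $N\leq v_a$ and $2b\leq p_qn$, then
\begin{equation}
\label{eq:lower}
 N\Dtwo(\C)\geq L\left(1-\frac{2b}{p_qn}\right)\left(1-\frac{3b}n\right)
 \left(1-\frac N{v_a}\right)(u_{2a-1}-u_{2b}).
\end{equation}
\end{proposition}

\begin{proof}
Define
\[
 h\triangleq\sum_{m=2a}^{2b}f_m\,k_{\lfloor m/2\rfloor}k_{\lceil m/2\rceil}.
\]
Then $h(0)=u_{2a-1}-u_{2b}$, and
\[
 2h=f_{2a}k_a^2+f_{2b}k_b^2+\sum_{j=a}^{b-1}
 \bigl(f_{2j}k_j^2+2f_{2j+1}k_jk_{j+1}+f_{2j+2}k_{j+1}^2\bigr).
\]
Each term in parentheses is nonnegative because
$f_{2j+1}^2\leq f_{2j}f_{2j+2}$.  Consequently,
\begin{equation}
\label{eq:h-lower}
 \sum_{i=0}^nA_ih(i)\geq h(0)+\frac{f_{2a}}2\sum_{i=1}^nA_ik_a(i)^2.
\end{equation}

We now expand the left side in the spectrum.  Order the coordinates uniformly
at random, and attach to each an independent uniform nontrivial character of
$G$.  Let $\xi_j$ be the frequency formed by the first $j$ of these characters.
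It is uniform among the frequencies of weight $j$.  Let $(\xi_j')$ be an
independent copy of $(\xi_j)$, and put
\[
 \zeta_m\triangleq\xi_{\lceil m/2\rceil}+\xi'_{\lfloor m/2\rfloor},
 \qquad
 Z_m\triangleq\wt(\zeta_m)\qquad(0\leq m\leq2b).
\]
For $x$ of weight $i$, we have
$\E\chi_{\zeta_m}(x)=k_{\lfloor m/2\rfloor}(i)k_{\lceil m/2\rceil}(i)$.  This
function of $x$ depends only on the weight, and hence so does its Fourier
transform.  Thus $\zeta_m$ is uniform given $Z_m$, and \eqref{eq:s-distance}
yields
\begin{equation}
\label{eq:h-spectrum}
 \sum_{i=0}^nA_ih(i)=\sum_{w=0}^{2b}s_w\sum_{m=2a}^{2b}f_m\Pr(Z_m=w).
\end{equation}
For $m\geq2a$, we have $\Pr(Z_m=0)\leq1/v_{\lfloor m/2\rfloor}\leq1/v_a$.  The
term $w=0$ is therefore at most $h(0)N/v_a$.

At each step, one of the two summands of $\zeta_m$ gains a coordinate, chosen
uniformly from at least $n-b$ possibilities.  At most $b$ of these lie in the
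support of the other summand.  Given the past, $Z_m$ therefore increases by one
with probability at least $1-\varepsilon$, where
$\varepsilon\triangleq b/(n-b)<1/2$, and it never decreases by more than one.
From any time on, its increments can be coupled to dominate those of a simple
random walk that steps down with probability $\varepsilon$.  That walk stays
strictly above its starting point with probability $1-2\varepsilon$.  Each
visit of $(Z_m)$ to a level is thus the last with conditional probability at
least $1-2\varepsilon$, and
\[
 \sum_{m=0}^{2b}\Pr(Z_m=w)\leq\frac1{1-2\varepsilon}\leq\frac1{1-3b/n}.
\]
Since $Z_m\leq m$, every nonzero term in \eqref{eq:h-spectrum} has
$f_m\leq\min\{f_w,f_{2a}\}$.  Comparing with \eqref{eq:h-lower} proves
\eqref{eq:lower-spectrum}.  Inequality \eqref{eq:lower} follows from
\eqref{eq:spectral} and \eqref{eq:weight-bounds}.
\end{proof}

\subsection{The upper bound}

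The following construction needs no field structure and gives every cardinality
exactly.

\begin{proposition}[Rounding under spectral constraints]
\label{prop:rounding}
Let $\Omega\subseteq\{0,\ldots,n\}$ contain $0$, and put
$V_\Omega\triangleq\sum_{w\in\Omega}v_w$ and
$T\triangleq\sum_{w\notin\Omega}\omega_w$.  For $1\leq N\leq q^n$,
\begin{equation}
\label{eq:rounding}
 N\Dtwo(q,n,N)\leq\left(\sqrt T+\sqrt{\frac{LV_\Omega}{2N}}\right)^2.
\end{equation}
\end{proposition}

\begin{proof}
For $y:\X\to\mathbb R$, put
\[
 \mathcal Q(y)\triangleq\sum_{w=1}^n\frac{\omega_w}{v_w}
 \sum_{\wt(\xi)=w}|\wh y(\xi)|^2,
 \qquad
 \nu(y)\triangleq\sum_xy(x)(1-y(x)).
\]
Let $\mathcal Q'$ be the part of $\mathcal Q$ with $w\notin\Omega$.  Both forms
are positive semidefinite.  All diagonal entries of $\mathcal Q$ equal
$T_0\leq L$, and those of $\mathcal Q'$ equal $T$.  For an $N$-word code,
$\mathcal Q(\one_\C)=N^2\Dtwo(\C)$.

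Let $\mathcal U$ be the space of real functions whose Fourier transform
vanishes at all weights in $\Omega$.  These frequencies form a set closed under
negation, so $\mathcal U$ has codimension $V_\Omega$.  On the polytope
\[
 [0,1]^{\X}\cap\bigl(Nq^{-n}\one_{\X}+\mathcal U\bigr),
\]
we have $\mathcal Q=\mathcal Q'$ and $\sum_xy(x)=N$.  Fix $\theta>T$, and let
$y$ minimize $\mathcal Q'+\theta\nu$ on this polytope.  Comparison with the
constant function gives $\mathcal Q(y)\leq\theta N$.

Let $J\triangleq\{x:0<y(x)<1\}$.  If $z\in\mathcal U$ is supported on $J$, then
small multiples of $z$ of either sign can be added to $y$.  Minimality gives
$\mathcal Q'(z)\geq\theta\|z\|_2^2$.  Such functions $z$ form a space of
dimension at least $|J|-V_\Omega$, while the restriction of $\mathcal Q'$ to
$\mathbb R^J$ has trace $T|J|$.  Hence
\[
 \theta(|J|-V_\Omega)\leq T|J|,
 \qquad\text{that is,}\qquad
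 |J|\leq\frac{\theta V_\Omega}{\theta-T}.
\]

It remains to round the values on $J$.  The sum of all values is an integer, so
if one value is fractional, there are two, say at $x$ and $x'$.  Since
$\mathcal Q(\one_{\{x\}}-\one_{\{x'\}})\leq4L$, the function
$\mathcal Q+2L\nu$ is concave in the direction $\one_{\{x\}}-\one_{\{x'\}}$.
We can therefore move along this line until another value becomes $0$ or $1$,
without increasing that function.  Repetition gives an $N$-word code with
\[
 N^2\Dtwo(\C)\leq\mathcal Q(y)+2L\nu(y)
 \leq\theta N+\frac{LV_\Omega}2\,\frac\theta{\theta-T}.
\]
Taking the infimum over $\theta>T$ proves \eqref{eq:rounding}.
\end{proof}

\subsection{Completion of the order theorem}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Write $r\triangleq r_N$, so that $V_{r-1}\leq N\leq V_r$.  We use the ratio
$v_{j+1}/v_j=(q-1)(n-j)/(j+1)$.  If this ratio is at least $\lambda$ for all
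$j\leq m$, then $V_{m+1}\geq\lambda V_m$.  In each upper bound below, we apply
\eqref{eq:rounding} with $\Omega=\{0,\ldots,m\}$, so that $V_\Omega=V_m$ and
$T=T_m\leq Lu_m$.

\emph{Part 1, upper bound.}
Choose $\delta<1-1/q$ with $H_q(\delta)>R$.  For large $n$, we have
$r\leq\delta n$, and $v_{j+1}/v_j$ exceeds a constant $\lambda>1$ for
$j\leq\delta n$.  Take $m\triangleq\lfloor(r-1)/2\rfloor$.  Then
$V_m/N\leq\lambda^{-(r-1)/2}=O(r^{-1/2})$ and $u_m=O(r^{-1/2})$.  Hence
$N\Dtwo(q,n,N)=O(L/\sqrt r)$, as required.

\emph{Part 1, lower bound.}
Suppose first that $r\leq p_qn/48$.  Take $a\triangleq r+1$ and
$b\triangleq4a\leq p_qn/6$.  Since $v_{j+1}\geq3v_j$ for $j\leq r$, we have
$N\leq V_r\leq v_a/2$.  Also $u_{2a-1}-u_{8a}\geq(8\pi a)^{-1/2}$ by
\eqref{eq:wallis}.  Thus \eqref{eq:lower} gives $N\Dtwo(\C)\geq cL/\sqrt r$.

Now suppose that $r>p_qn/48$.  It suffices to prove $N\Dtwo(\C)\geq cq^n$.  For
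$q\geq5$, choose $\delta<\delta'<p_q/2$ with $H_q(\delta)>R$, and note that
$p_q/2<1/3$.  Take $a\triangleq\lceil\delta n\rceil$ and
$b\triangleq\lfloor\delta'n\rfloor$.  Then $N/v_a\to0$ and $u_{2a-1}-u_{2b}$
has order $n^{-1/2}$, so \eqref{eq:lower} gives the claim.

For $q\leq4$, we have $p_q\geq1-1/q$.  Let $p\leq1-1/q$ and put
$z\triangleq1-qp/(q-1)\geq0$.  Choosing each coordinate of a frequency to be
nontrivial with probability $p$ shows that
$\sum_w\binom nwp^w(1-p)^{n-w}k_w(i)=z^i$.  Therefore
\[
 \sum_{w=1}^n\binom nwp^w(1-p)^{n-w}s_w
 =\sum_{i=0}^nA_iz^i-N(1-p)^n
 \geq1-\bigl(q^R(1-p)\bigr)^n.
\]
Choose $p_1<1-1/q$ with $q^R(1-p_1)<1$.  By \eqref{eq:spectral} and
\eqref{eq:mixture}, integration over $[p_1,1-1/q]$ gives
$N\Dtwo(\C)\geq cq^n$.

\emph{Part 2.}
Take $a\triangleq r+1$ and $b\triangleq\lfloor\sqrt{nr}\rfloor$.  Then
$N/v_a=O(r/n)$, $b=o(n)$, and $u_{2b}=o(u_{2a-1})$.  The right side of
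\eqref{eq:lower} is $(1-o(1))L(2\pi r)^{-1/2}$.  For the upper bound, take
$m\triangleq r-1-\lceil\log r\rceil$.  Then $V_m/N\leq3^{-\log r}=o(u_m)$ and
$u_m\sim(\pi r)^{-1/2}$.

\emph{Part 3.}
Here $p_q<1-1/q$.  Choose $p_q<\delta<1-1/q$ with $H_q(\delta)<R$, and take
$m\triangleq\lfloor\delta n\rfloor$.  Then $V_m/N\leq q^{(H_q(\delta)-R)n}$.
For $p\leq p_q$, a union bound over the successful trials gives
\[
 \Pr(\Bin(n,p)>m)\leq np\Pr(\Bin(n-1,p_q)\geq m).
\]
The last probability is exponentially small, and $\int p\,d\mu=q^np_q/4$.
Hence $T_m/q^n$ is exponentially small too, and \eqref{eq:rounding} completes
the proof.
\end{proof}

\section{Exact binary asymptotics}
\label{sec:exact}

Throughout this section, the assumptions of Theorem~\ref{thm:exact} hold.  In
particular, $N\to\infty$.  To meet the lower bound, we must suppress the
spectrum up to twice the weight reached by rounding, while keeping it close to
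one on average at the larger weights.  We first reduce the construction to the
weights at most
\[
 W\triangleq\lceil2(\log N)^3\rceil=n^{o(1)}.
\]

\subsection{From random columns to codes}

\begin{lemma}[Reduction to small weights]
\label{lem:columns}
Let $\Gamma$ be a vector space over $\F_2$ with $M\leq N$ elements, and let
$h_1,\ldots,h_n$ be exchangeable random elements of $\Gamma$.  Put
$b_w\triangleq M\Pr(h_1+\cdots+h_w=0)$.  Then
\begin{equation}
\label{eq:columns}
 \frac{N\Dtwo(2,n,N)}L
 \leq(1+o(1))\left(\sum_{w=1}^Wf_wb_w+\frac MN\right)
 +O\left(\frac1{\log N}\right).
\end{equation}
\end{lemma}

\begin{proof}
Choose a uniformly random set $J$ of
$\ell\triangleq\lceil n/(\log N)^2\rceil$ coordinates.  For $i\in J$, replace
$h_i$ by an independent uniform element of $\Gamma$.  List the $M$ words
$(\lambda(h_1),\ldots,\lambda(h_n))$, where $\lambda$ runs through the linear
functionals on $\Gamma$.  At a frequency with support $S$, the Fourier
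transform of this list is $M$ if $\sum_{i\in S}h_i=0$, and zero otherwise.

Take $\lfloor N/M\rfloor$ independent uniform translates of the list, and add
fewer than $M$ independent uniform words to reach $N$ words.  Define $s_w$ by
\eqref{eq:spectrum}, counting multiplicities.  At nonzero frequencies, the
cross terms between these parts have mean zero.  A given $w$-set $S$ meets $J$
with probability at most $\min\{1,w\ell/n\}$, and in that event
$\sum_{i\in S}h_i$ is uniform.  It avoids $J$ with probability at most
$\exp(-w\ell/n)$.  Thus
\[
 \E s_w\leq\exp(-w\ell/n)\,b_w+\min\{1,w\ell/n\}+\frac MN
 \qquad(w\geq1).
\]

We sum these bounds against $\omega_w$.  For $w>W$, the first term is at most
$M/N^2\leq1/N$.  For $w\leq W$, formula \eqref{eq:binary-weights} gives
$\omega_w=(1+o(1))Lf_w$.  Moreover, $T_0\leq L$ and
\[
 \sum_{w=1}^n\omega_w\min\{1,w\ell/n\}
 \leq\frac\ell n\sum_{0\leq m<n/\ell}T_m
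 =O\bigl(L\sqrt{\ell/n}\bigr)=O(L/\log N).
\]
Hence $L^{-1}\E\sum_w\omega_ws_w$ is at most the right side of
\eqref{eq:columns}.

Any two of the $N$ words coincide with probability at most $2^{-\ell}$, and
$N^22^{-\ell}\to0$.  Conditioning on all words being distinct multiplies the
expectation of a nonnegative variable by at most $1+o(1)$.
\end{proof}

Since $t\leq\log N$, the last error in \eqref{eq:columns} is $o(u_{2t+1})$.

\subsection{Goppa columns}

Let $Q$ be the power of two with $n<Q\leq2n$.  Let $g\in\F_Q[z]$ be monic and
irreducible of degree $\tau\geq2$, or let $g=z^\tau$ with $\tau\in\{0,1\}$.
Define
\[
 \varphi_g(x)\triangleq\bigl(x^j/g(x)\bigr)_{0\leq j<\tau}\in\F_Q^\tau
 \quad(x\in\F_Q^*),
 \qquad
 \beta_w(g)\triangleq Q^\tau\Pr\Bigl(\sum_{x\in S}\varphi_g(x)=0\Bigr),
\]
where $S$ is a uniformly random $w$-subset of $\F_Q^*$.

We use two classical facts.  The first is the divisibility property of binary
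Goppa codes \cite[Chapter~12]{MS}, proved again in
Appendix~\ref{app:prerequisites}.

\begin{lemma}[Goppa divisibility]
\label{lem:goppa}
For each nonempty $S\subseteq\F_Q^*$, there is a nonzero polynomial $\psi_S$ of
degree at most $(|S|-1)/2$ that is divisible by every $g$ as above with
$\sum_{x\in S}\varphi_g(x)=0$.  In particular, $\beta_w(g)=0$ for
$1\leq w\leq2\tau$.
\end{lemma}

The second is Weil's bound for rational functions \cite{MM}.  Suppose that
$F\in\F_Q(z)$ has exactly $\tau\geq1$ poles over the algebraic closure, all
simple.  Then the sum of $(-1)^{\Tr F(x)}$ over the points of the projective
line over $\F_Q$ that are not poles has absolute value at most
$(2\tau-2)\sqrt Q$.

\begin{lemma}[Weights above the designed distance]
\label{lem:weil}
For $1\leq w<Q$,
\[
 |\beta_w(g)-1|\leq(13Q)^\tau\left(\frac{2w}{\sqrt Q}\right)^w.
\]
\end{lemma}

\begin{proof}
For $\tau=0$, we have $\beta_w(g)=1$.  Let $\tau\geq1$.  A nontrivial character
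of $\F_Q^\tau$ sends $\varphi_g(x)$ to
$\epsilon_x\triangleq(-1)^{\Tr(a(x)/g(x))}$, where $a\neq0$ and $\deg a<\tau$.
The function $a/g$ has $\tau$ simple poles.  After the points $0$ and $\infty$
are removed, Weil's bound gives
$\Delta\triangleq|\sum_{x\in\F_Q^*}\epsilon_x|\leq2\tau\sqrt Q$.  Pairing
opposite signs gives
\[
 \prod_{x\in\F_Q^*}(1+\epsilon_xy)=(1-y^2)^j(1\pm y)^\Delta,
 \qquad j\leq Q/2.
\]
On the circle $|y|=Q^{-1/2}$, this polynomial has modulus at most
$\exp(\frac12+2\tau)\leq13^\tau$.  Its coefficient of $y^w$ is therefore at
most $13^\tau Q^{w/2}$ in absolute value.  By character orthogonality,
$\beta_w(g)-1$ is the sum of these coefficients over the nontrivial characters,
divided by $\binom{Q-1}w\geq(Q/(2w))^w$.
\end{proof}

When $\tau$ grows quickly, this estimate is of no use for weights just above
$2\tau$.  The next lemma controls them on average over the degree.  The total
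degree of the irreducible factors of $\psi_S$ is bounded, and
Lemma~\ref{lem:weil} already accounts for almost all of it.

\begin{lemma}[Weights near the designed distance]
\label{lem:window}
Assume $t\to\infty$, and fix $0<\varepsilon<1/10$.  For all large $n$, there is
a monic irreducible $g$ of degree $\tau$, with $2\leq\tau\leq(1-\varepsilon)t$,
such that
\[
 \sum_{w=1}^Wf_w\beta_w(g)\leq(1+O(\varepsilon))\,u_{2t+1}.
\]
The implied constant is absolute.
\end{lemma}

\begin{proof}
For $\tau\geq2$, let $I_\tau$ be the number of monic irreducible polynomials of
degree $\tau$, and let $\beta_{w,\tau}$ be the average of $\beta_w(g)$ over
them.  If $w\leq W$ and $\tau\leq(1-\varepsilon^2)w/2$, the error in
Lemma~\ref{lem:weil} is at most $(8WQ^{-\varepsilon^2/2})^w$.  Hence, uniformly,
\begin{equation}
\label{eq:outside-window}
 \beta_{w,\tau}=1+o(1)
 \qquad\bigl(w\leq W,\quad2\leq\tau\leq(1-\varepsilon^2)w/2\bigr).
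\end{equation}

For a $w$-set $S$, Lemma~\ref{lem:goppa} shows that the degrees of the
polynomials $g$ with $\sum_{x\in S}\varphi_g(x)=0$ sum to at most $w/2$.
Averaging over $S$ gives
\[
 \sum_{\tau\geq2}\frac{\tau I_\tau}{Q^\tau}\,\beta_{w,\tau}\leq\frac w2.
\]
Here $\tau I_\tau\geq Q^\tau-2Q^{\tau/2}\geq(1-2/Q)Q^\tau$.  Subtracting the
terms covered by \eqref{eq:outside-window}, we obtain, for $t\leq w\leq3t$ and
large $n$,
\begin{equation}
\label{eq:inside-window}
 \sum_{\tau>(1-\varepsilon^2)w/2}\beta_{w,\tau}
 \leq\left(\frac{\varepsilon^2}2+o(1)\right)w\leq\varepsilon^2w.
\end{equation}

Choose $\tau$ uniformly among the integers in
$[(1-2\varepsilon)t,(1-\varepsilon)t]$, of which there are at least
$\varepsilon t/2$.  Then choose $g$ uniformly of degree $\tau$.  In
$\E\sum_{w\leq W}f_w\beta_w(g)$, the weights $w\leq2\tau$ contribute nothing.
By \eqref{eq:outside-window}, the weights $w\geq2\tau/(1-\varepsilon^2)$
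contribute at most
\[
 (1+o(1))\,\E u_{2\tau}\leq(1+O(\varepsilon))\,u_{2t+1}.
\]
All other weights lie in $[t,3t]$.  By \eqref{eq:inside-window}, they
contribute at most
\[
 \frac2{\varepsilon t}\sum_{w=t}^{3t}\varepsilon^2wf_w
 =\frac\varepsilon t\sum_{w=t}^{3t}u_{w-1}=O(\varepsilon u_{2t+1}).
\]
Some choice of $g$ does at least as well as the average.
\end{proof}

\subsection{Completion of the asymptotic formula}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $x_1,\ldots,x_n$ be distinct elements of $\F_Q^*$, chosen uniformly at
random.  Fix $0<\varepsilon<1/10$.

\emph{Case (b).}
For $1\leq j\leq2t$, the bounds $(n/j)^j\leq V_j\leq(n+1)^j$ give
$\log V_j\sim j\log n$.  Thus $r_N\sim t$, and the lower bound follows from the
second part of Theorem~\ref{thm:order}.  For the upper bound, take $g$ from
Lemma~\ref{lem:window} and apply Lemma~\ref{lem:columns} with
$h_i\triangleq\varphi_g(x_i)$.  Then $b_w=\beta_w(g)$ and
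\[
 M/N\leq(2n)^{(1-\varepsilon)t}n^{-t}\leq(2n^{-\varepsilon})^t=o(u_{2t+1}).
\]
Letting $\varepsilon\to0$ after $n\to\infty$ proves \eqref{eq:exact}.

\emph{Case (a), upper bound.}
Take any $g$ of degree $t$ as above.  Lemmas~\ref{lem:goppa} and~\ref{lem:weil}
give $\beta_w(g)=0$ for $1\leq w\leq2t$, and $\beta_w(g)=1+o(1)$ uniformly for
$2t+1\leq w\leq W$.  We still have to suppress the weight $2t+1$.  An overall
parity check would do so, but it would double the spectrum at every larger even
weight.  We use many slightly biased checks instead.

Put $\kappa\triangleq\lceil\varepsilon^{-2t-3/2}\rceil$.  Let
$y_1,\ldots,y_n\in\F_2^\kappa$ have independent bits, each equal to one with
probability $(1+\varepsilon)/2$, independently of the $x_i$.  For
$h_i\triangleq(\varphi_g(x_i),y_i)$, we have $M=2^\kappa Q^t=o(N)$ and
\[
 b_w=\beta_w(g)\bigl(1+(-\varepsilon)^w\bigr)^\kappa.
\]
The second factor is at most $\exp(-\varepsilon^{-1/2})$ for $w=2t+1$, and at
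most $\exp(2\sqrt\varepsilon)$ for $w\geq2t+2$.  Since
$\sum_{w\geq2t+2}f_w=u_{2t+1}$, Lemma~\ref{lem:columns} gives
\[
 \limsup_{n\to\infty}\frac{N\Dtwo(2,n,N)}L
 \leq\exp(-\varepsilon^{-1/2})+\exp(2\sqrt\varepsilon)\,u_{2t+1}.
\]
Now let $\varepsilon\to0$.

\emph{Case (a), lower bound and spectrum.}
Take $a\triangleq t+1$ and $b\triangleq\lfloor\sqrt n\rfloor$.  Then
$N/v_a\to0$.  By \eqref{eq:weight-bounds} and \eqref{eq:lower-spectrum}, every
$N$-word code satisfies
\[
 \frac{N\Dtwo(\C)}L\geq(1-o(1))
 \left(u_{2t+1}+\sum_{w=1}^{2t+1}(f_w-f_{2a})s_w
 +\frac{f_{2a}}2\sum_{i=1}^nA_ik_a(i)^2\right).
\]
Both sums have nonnegative terms, so \eqref{eq:exact} follows.

For an asymptotically minimizing sequence, both sums tend to zero.  In
particular, $s_w\to0$ for $1\leq w\leq2t+1$.  Fix $w\geq2a$, and let $Z$ be the
weight of a sum of independent uniform frequencies of weights $a$, $a$, and
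$w-2a$.  As in \eqref{eq:h-spectrum},
\[
 \E s_Z=\sum_{i=0}^nA_ik_a(i)^2k_{w-2a}(i)=1+o(1).
\]
We have $Z\leq w$, $\Pr(Z=w)\to1$, and $s_0\Pr(Z=0)\leq N/v_a\to0$.  By
induction, $s_1,\ldots,s_{w-1}$ are bounded.  Hence $s_w\to1$.
\end{proof}

\section{The remaining binary cardinalities}
\label{sec:dense}

For dense codes, the lower bound comes from the spheres of radius less than
$e$, which contain less than one codeword on average.  The upper bound confines
the spectrum to a window about $n/2$.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
The numbers $|\C\cap S(x,r)|$ are nonnegative integers with sum $Nv_r$, so the
left side of \eqref{eq:sphere-counts} is at least one.  Summing over $r<e$
gives
\[
 \sum_{w=1}^ns_w\sum_{r<e}P_{rw}\geq e-\frac{NV_{e-1}}{2^n}\geq\frac e2.
\]
The last step uses the minimality of $e$ if $e\geq2$, and $N\leq2^{n-1}$ if
$e=1$.

Put $\rho\triangleq1-1/(2e)$.  Then $\sum_{r<e}P_{rw}\leq2\sum_r\rho^rP_{rw}$.
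By Lemma~\ref{lem:sum-rules}, the last sum is the probability that independent
variables $\Bin(w,1/(4e))$ and $\Bin(n-w,1/(4e))$ are equal.  One of them has
variance at least $3n/(32e)$.  A binomial variable of variance $\sigma^2$ takes
each value with probability $O(1/\sigma)$, so
$\sum_{r<e}P_{rw}=O(\sqrt{e/n})$.  Hence $\sum_{w\geq1}s_w\geq c\sqrt{en}$, and
\eqref{eq:all-radii} proves the lower bound.

For the upper bound, put $\Delta\triangleq\sqrt{n\log V_e}$.  Since
$V_e\leq(3n/e)^e$, it suffices to show that $N\Dtwo(2,n,N)=O(2^n\Delta/n)$.  If
$\Delta>n/4$, apply \eqref{eq:rounding} with
$\Omega=\{0,\ldots,\lfloor n/10\rfloor\}$.  Then $V_\Omega\leq2^{0.47n}$ and
$T=O(2^n)$, which is enough.  If $\Delta\leq n/4$, take
$\Omega\triangleq\{w:|w-n/2|>\Delta\}$.  Hoeffding's inequality gives
\[
 V_\Omega\leq2^{n+1}/V_e^2\leq2N/n.
\]
Outside $\Omega$, formula \eqref{eq:binary-weights} gives $\omega_w=O(2^n/n)$,
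so $T=O(2^n\Delta/n)$.  Also $LV_\Omega/N=O(2^n/\sqrt n)$ and
$\Delta\geq\sqrt n$.  The claim follows from \eqref{eq:rounding}.
\end{proof}

\section{Consequences}
\label{sec:consequences}

Assume the hypotheses of Theorem~\ref{thm:capacity}.  Since $r_N$ has order
$n$, Theorem~\ref{thm:order} gives $N\Dtwo(\C)=O(K2^n)$.  By
\eqref{eq:all-radii},
\begin{equation}
\label{eq:near-minimizer}
 \sum_{r=0}^{n-1}\frac{\Phi_r(\C)}{N\binom{n-1}r}=O(Kn),
 \qquad
 \sum_{w=1}^ns_w=O(Kn).
\end{equation}
The first estimate says that, on average over the radii, the variance of the
covering multiplicity is $O(K)$ times its mean.  The sharp order of the minimum
is needed here: the upper bound in \eqref{eq:barg} would lose a factor
$\sqrt n$.

\subsection{Decoding bounds}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}, part 1]
Put $\gamma\triangleq(\delta-p)/4$.  By \eqref{eq:near-minimizer}, some integer
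$r\in[(p+2\gamma)n,(p+3\gamma)n]$ has $\Phi_r(\C)=O(KNV_r)$.  For large $n$, we
have $NV_r\leq2^n$ and $V_r=O(v_r)$.  Hence
\[
 \sum_xm_r(x)^2=\Phi_r(\C)+\frac{(NV_r)^2}{2^n}=O(KNv_r).
\]

Let $\alpha_m(i)$ be the probability that a uniform $m$-set of coordinates
contains at least half of a given $i$-set.  If exactly $m$ bits are flipped,
this is the probability that a given word at distance $i$ from $X$ is at least
as close to $Y$ as $X$ is.  For $m=r$, counting these codewords gives
\begin{equation}
\label{eq:competitors}
 \sum_{i=0}^nA_i\alpha_r(i)
 =\frac1{Nv_r}\sum_x|\C\cap S(x,r)|\,m_r(x)=O(K).
\end{equation}

We next compare different values of $m$.  The number $\alpha_m(i)$ is the sum
of $\binom ia\binom{n-i}{m-a}/\binom nm$ over $a\geq i/2$.  For $m<r$,
replacing $m$ by $m+1$ multiplies each nonzero term by
\[
 \frac{1-(i-a)/(n-m)}{1-a/(m+1)}
 \geq1+a\left(\frac1{m+1}-\frac1{n-m}\right)
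 \geq1+\frac{\eta i}n\geq(1+\eta)^{i/n},
\]
where $\eta\triangleq\frac12(\frac1\delta-\frac1{1-\delta})>0$.  Therefore
$\alpha_m(i)\leq(1+\eta)^{-\gamma i}\alpha_r(i)$ for $m\leq(p+\gamma)n$.  More
than $(p+\gamma)n$ bits are flipped with probability at most
$\exp(-2\gamma^2n)$.  A union bound and \eqref{eq:competitors} now give
\[
 \Pr\bigl(d(X,X')\geq j\bigr)
 \leq O(K)(1+\eta)^{-\gamma j}+\exp(-2\gamma^2n).
\]
Only $j\leq n$ needs to be considered, so this proves the tail bound.  Summing
the smaller of this bound and one over $j$ gives the bound on the expectation.
\end{proof}

\begin{remark}[Block errors]
If $K$ is bounded and the minimum distance tends to infinity, however slowly,
then the block error probability tends to zero for every $p<\delta$.  Bounded
$K$ alone does not suffice.  Let $\C_0$ be a minimizer of length $n-1$ and
asymptotic rate $R$, and put $\C\triangleq\C_0\times\{0,1\}$.  The radius-$r$
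multiplicity of $\C$ is the sum of the multiplicities of $\C_0$ at radii $r$
and $r-1$.  Thus $\Dtwo(\C)\leq2\Dtwo(\C_0)$, and $K$ is bounded by
Theorem~\ref{thm:order}.  The last bit of $\C$ is decoded incorrectly with
probability $p$.
\end{remark}

\subsection{Smoothing bounds}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}, part 2]
Given that exactly $r$ bits are flipped, $Y$ takes the value $x$ with
probability $|\C\cap S(x,r)|/(Nv_r)$.  By \eqref{eq:sphere-counts}, the
chi-square divergence of this law from the uniform distribution is
\[
 \frac{2^n}{Nv_r}\sum_{w=1}^nP_{rw}s_w=O\left(\frac{2^nKn}{Nv_r}\right),
\]
where we used $P_{rw}\leq1$ and \eqref{eq:near-minimizer}.  Put
$\gamma\triangleq(p-\delta)/2$.  For $|r-pn|\leq\gamma n$, the ratio
$2^n/(Nv_r)$ is exponentially small.  The other values of $r$ have
exponentially small total probability.  The result follows from
$\TV\leq\frac12\sqrt{\chi^2}$ and the convexity of total variation.
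\end{proof}

\section{Conclusion}

For alphabets of size at most four, the minimum quadratic discrepancy has order
$(q^n/N)\sqrt{n/r_N}$ at every rate bounded away from one.  For larger
alphabets, this law holds at low rates and fails exponentially at high rates.
In the binary case, the constant is determined in the ranges of
Theorem~\ref{thm:exact}, and near-minimizers of rate in $(0,1)$ satisfy
probabilistic packing and covering properties at the sphere-packing radius.
The following questions are not settled here.

\paragraph{Optimal constants}
When $r_N\to\infty$ and $r_N=o(n)$, our bounds differ by a factor $\sqrt2$.  It
comes from the factor two between the Rao and Gilbert--Varshamov bounds on the
strength of an orthogonal array.  We remove it only for $q=2$ and
$\log N=n^{o(1)}$.  The constants at positive rate and at the transition sizes
$N\asymp n^t$ also remain undetermined.

\paragraph{High rates}
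For $q\geq5$, is there a single critical rate between $H_q(p_q/2)$ and
$H_q(p_q)$ at which the exponential saving begins?  For $q=2$, Hamming codes
meet the lower bound of Theorem~\ref{thm:dense} up to a constant
\cite{Barg}.  We do not know the correct logarithmic factor when $e\to\infty$
and $e=o(n)$.

\paragraph{Exact minimizers}
The example with one unprotected bit is only known to be within a constant
factor of the minimum.  Exact minimizers may have vanishing block error
probability below capacity without any assumption on their minimum distance.

\appendix

\section{Reproduced prerequisites}
\label{app:prerequisites}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Let $\wt(\xi)=w\geq1$.  Summing one coordinate at a time gives
\[
 \sum_x\overline{\chi_\xi(x)}z^{\wt(x)}=(1+(q-1)z)^{n-w}(1-z)^w.
\]
Division by $1-z$ replaces the coefficients by their partial sums, so
$\wh{\one_{B(0,r)}}(\xi)=c_w(r)$.  The function $m_r$ is the convolution of
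$\one_\C$ with $\one_{B(0,r)}$, and its mean is $NV_r/q^n$.  Plancherel's
identity gives
\[
 \Phi_r(\C)=\frac1{q^n}\sum_{\xi\neq0}|\wh{\one_\C}(\xi)|^2c_{\wt(\xi)}(r)^2.
\]
This is the first formula in \eqref{eq:spectral}.  Summation over $r$ gives the
second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:goppa}]
Put $\sigma(z)\triangleq\prod_{x\in S}(z-x)$.  Its derivative is nonzero and,
in characteristic two, contains only even powers of $z$.  Hence
$\sigma'=\psi_S^2$ for a nonzero $\psi_S\in\F_Q[z]$ of degree at most
$(|S|-1)/2$.

Suppose that $\tau\geq1$ and $\sum_{x\in S}\varphi_g(x)=0$.  The quotient
$(g(z)-g(x))/(z-x)$ is a polynomial of degree less than $\tau$ in $x$, so
\[
 \sum_{x\in S}\frac{g(z)-g(x)}{(z-x)g(x)}=0.
\]
Multiplication by $\sigma(z)$ gives
$\sigma'(z)=g(z)\sum_{x\in S}\sigma(z)/((z-x)g(x))$.  Thus $g$ divides
$\psi_S^2$ and, being irreducible, divides $\psi_S$.  The case $g=1$ is
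immediate.
\end{proof}

\end{document}
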